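\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm,algorithmicx}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\oracle}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Joint Alignment with Queries over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the joint alignment problem, $n$ points carry hidden labels in $\Z_k$. A query to a pair of points returns the difference of their labels with probability $\delta$, and a uniformly random element otherwise. Larsen, Mitzenmacher and Tsourakakis \cite{LMT} determined how many non-adaptive queries are needed to recover the labels, and asked whether adaptive algorithms can do better. We answer this question. The adaptive query complexity is $\Theta\left(\frac{n\log(nk)}{\delta\log(1+k\delta)}\right)$ in nearly the whole range where recovery is possible. For $k\le\poly(n)$, adaptivity saves a factor of $\Theta(\log(2+k\delta))$.

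We also study how small $\delta$ can be when the algorithm must be efficient. Spectral methods stop at $\delta\approx n^{-1/2}$. For $k=n^\beta$ and $\delta=n^{-\alpha}$, we recover all labels in polynomial time whenever $\alpha<\max\{\frac12,\frac{\beta}{1+\beta}\}$. This passes the spectral threshold for every $\beta>1$. We prove a lower bound with the same exponent for low-degree estimators.
\end{abstract}

\section{Introduction}

It is often easier to measure how two objects relate to each other than to measure either one. Two images can be compared to estimate their relative rotation, and two clocks can be compared to estimate their relative offset. Joint alignment, also called synchronization, is the task of turning many unreliable comparisons of this kind into one consistent set of labels \cite{Singer,CC}. Since each comparison has a cost, Mitzenmacher and Tsourakakis \cite{MT} and Larsen, Mitzenmacher and Tsourakakis \cite{LMT} studied it as an active learning problem.

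\begin{definition}[Joint alignment with a faulty oracle]\label{def model}
Each point $v$ of $V=[n]$ has an unknown label $g_v\in\Z_k$, where $k\ge2$. Let $\delta\in(0,1/2]$ be known. Independently for all $u<v$, the pair $\{u,v\}$ is \emph{faithful} with probability $\delta$. We set $Z_{uv}=0$ if it is faithful, and draw $Z_{uv}$ uniformly from $\Z_k$ otherwise. We also set $Z_{vu}=-Z_{uv}$. A query to $(u,v)$ returns
\[
\oracle(u,v)=g_u-g_v+Z_{uv}.
\]
An algorithm \emph{recovers} $g$ if it outputs $(g_v+c)_{v\in V}$ for some $c\in\Z_k$.
\end{definition}

The noise is persistent, so repeating a query is useless. The query complexity of an algorithm is its expected number of queries for the worst $g$. An algorithm is \emph{non-adaptive} if it chooses all queries before seeing any answer. The model of \cite{LMT} is the same, but it is parametrized by the advantage over a random guess, which is $\delta(1-1/k)\in[\delta/2,\delta]$.

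The algorithm of \cite{LMT} is optimal among non-adaptive algorithms, and that paper asks whether an adaptive algorithm can use fewer queries. A second question concerns the amount of noise. For large $k$, exhaustive search succeeds far below the threshold $\delta\approx n^{-1/2}$ of spectral methods, even when those are given all the answers \cite{CSG,PWBM}. There is evidence that efficient algorithms cannot do so when $k$ is fixed \cite{KBK,Kunisky}, but this says nothing about alphabets that grow polynomially with $n$. We settle the first question. For the second, we give an efficient algorithm that passes the spectral threshold and a matching lower bound for low-degree estimators.

\subsection{Prior work on joint alignment}

Table~\ref{table} compares earlier bounds with ours. The symbols $\tilde O$ and $\gtrsim$ hide logarithmic factors. The exponent $\rho\in[1,2]$ is defined in \eqref{eq rho}, and $\eta>0$ is any constant.

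\begin{table}[H]\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Queries} & \textbf{Query complexity} & \textbf{Reference} & \textbf{Remark}\\
\hline
Non-adaptive & $\tilde O(n/\delta^2)$ & \cite{CC} & $k\le\poly(n)$, $n\gtrsim\delta^{-2}$\\
 & $\Theta\left(\frac{n\log n}{\delta\min\{1,k\delta\}}\right)$ & \cite{LMT} & $k\le n^{o(1)}$, $n\gtrsim\delta^{-4}$\\
\hline
Adaptive & $O\left(\frac{n\log(nk)}{\delta\log(1+k\delta)}\right)$ & Theorem~\ref{th upper} & Exhaustive search\\
 & $\Omega\left(\frac{n\log(nk)}{\delta\log(1+k\delta)}\right)$ & Theorem~\ref{th lower} & All $k$ and $\delta$\\
 & $O\left(\frac{n\log(nk)}{\delta\log(1+k\delta)}+\frac{\log^2(nk)}{\delta^{2\rho+2\eta}}\right)$ & Theorem~\ref{th efficient} & Efficient, $n\gtrsim\delta^{-\rho-\eta}$\\
\hline
\end{tabular}
\caption{Bounds for the exact recovery of a joint alignment}\label{table}
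\end{table}

Singer \cite{Singer} analyzed the top eigenvector for angular synchronization and identified the threshold $n^{-1/2}$. Chen and Cand\`es \cite{CC} obtained exact recovery over $\Z_k$ down to this order, up to logarithmic factors, using a projected power method. Chen, Suh and Goldsmith \cite{CSG} studied the information theoretic limits for a given set of measured pairs. In the query model, \cite{MT} estimated differences by summing answers along paths. The algorithm of \cite{LMT} labels a small seed set and then compares every other point with the entire seed.

\subsection{Our contributions}

Throughout, $n\ge16$ and logarithms are natural. We use the notation
\begin{gather*}
a=\delta+\frac{1-\delta}{k},\qquad b=\frac{1-\delta}{k},\qquad \lambda=\log\frac ab,\qquad I=\frac{\delta^2}{a},\\
L=\log(nk),\qquad s=\left\lceil\frac{100L}{I}\right\rceil,\qquad Q^*=\frac{nL}{\delta\lambda}.
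\end{gather*}
Here $a$ is the probability of the correct answer and $b$ is the probability of each wrong answer. We have $\lambda=\Theta(\log(1+k\delta))$ and $I=\Theta(\delta\min\{1,k\delta\})$.

\paragraph{The optimal query complexity.}
Our first two theorems show that $Q^*$ is the right number of queries.

\begin{theorem}\label{th upper}
If $n\ge s$, then the algorithm \textsc{Align} recovers $g$ with probability at least $1-2/n^2$ and has query complexity $O(Q^*+s^2)$. If $n\ge(1+\lambda)s$, this is $O(Q^*)$.
\end{theorem}

\begin{theorem}\label{th lower}
An algorithm that recovers every $g$ with probability at least $2/3$ has query complexity at least $Q^*/6$. If it is non-adaptive and $n$ exceeds an absolute constant, its query complexity is also at least $\frac{n\log n}{64\delta}$.
\end{theorem}

There are fewer than $n^2/2$ pairs, so Theorem~\ref{th lower} shows that recovery requires $n=\Omega(s/(1+\lambda))$. The condition $n\ge(1+\lambda)s$ is therefore necessary up to a factor $O(\log^2(2+k\delta))$. Together, the two theorems answer the question of \cite{LMT}.

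\begin{corollary}\label{cor gap}
Let $k\le\poly(n)$ and $n\ge(1+\lambda)s$. The optimal query complexity is $\Theta(Q^*)$ for adaptive algorithms and $\Theta(Q^*\log(2+k\delta))$ for non-adaptive algorithms.
\end{corollary}

Thus adaptivity gains more than a constant factor exactly when $k\delta$ is unbounded. For example, if $\delta$ is constant and $k=n^{0.01}$, it reduces the number of queries from $\Theta(n\log n)$ to $\Theta(n)$.

\paragraph{An efficient algorithm below the spectral threshold.}
Let $\rho$ be the largest number in $[1,2]$ with $(k\delta)^\rho\le k$. That is,
\begin{equation}\label{eq rho}
\rho=\begin{cases}2&\text{if }k\delta^2\le1,\\ \log k/\log(k\delta)&\text{if }k\delta^2>1.\end{cases}
\end{equation}

\begin{theorem}\label{th efficient}
For every $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. If $n\ge C_\eta\,\delta^{-\rho-\eta}L$, then the algorithm \textsc{FastAlign} recovers $g$ with probability at least $1-2/n^2$ in time $n^{O(1/\eta^2)}\poly(\log k)$. Its query complexity is at most $O(Q^*)+C_\eta\,\delta^{-2\rho-2\eta}L^2$.
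\end{theorem}

Taking $\eta=0.1$ shows that $O(Q^*)$ queries and polynomial time can be achieved together whenever $k\le\poly(n)$ and $\delta\ge n^{-0.3}$. This includes the range studied in \cite{LMT}. Near $n=\delta^{-\rho}$ the additive term can dominate, and we do not claim that it is optimal.

\paragraph{A matching low-degree lower bound.}
A function of the answers has \emph{coordinate degree} at most $D$ if it is a sum of functions that each depend on at most $D$ answers \cite{Hopkins,Kunisky}. This class contains all polynomials of degree $D$ in any encoding of the individual answers. It also contains the subgraph counts used by \textsc{FastAlign}, with $D=O(1/\eta^2)$.

\begin{theorem}\label{th lowdegree}
Let $g$ be uniform on $\Z_k^n$ and let $Y$ be the list of all $\binom n2$ answers. For every real function $f$ of coordinate degree at most $D$, and every $\Phi:\Z_k\to\R$ with $\sum_z\Phi(z)=0$,
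\[
\big(\E[f(Y)\Phi(g_1-g_2)]\big)^2\le 400\,D^4\,n^{1/\rho}\delta\cdot\E[f(Y)^2]\cdot\E[\Phi(g_1-g_2)^2].
\]
\end{theorem}

Theorem~\ref{th lowdegree} is unconditional, but it concerns a restricted class of estimators. For general polynomial time algorithms it is evidence of hardness and not a proof. In terms of exponents, our results read as follows.

\begin{corollary}\label{cor phase}
Fix $\alpha,\beta>0$, and let $\delta=n^{-\alpha}$, $k=\lceil n^\beta\rceil$ and $n\to\infty$. Define
\[
\alpha_{\mathrm{stat}}=\min\left\{1,\frac{1+\beta}{2}\right\},\qquad \alpha_{\mathrm{comp}}=\max\left\{\frac12,\frac{\beta}{1+\beta}\right\}.
\]
\begin{itemize}
\item Recovery is possible if $\alpha<\alpha_{\mathrm{stat}}$ and impossible if $\alpha>\alpha_{\mathrm{stat}}$.
\item Recovery is possible in polynomial time if $\alpha<\alpha_{\mathrm{comp}}$.
\item If $\alpha>\alpha_{\mathrm{comp}}$ and $g$ is uniform, then for some $c>0$ the correlation between any function of coordinate degree at most $n^c$ and any function of $g_1-g_2$ is $O(n^{-c})$.
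\end{itemize}
\end{corollary}

For instance, with $k=n^2$ labels, efficient recovery is possible from a fraction $n^{-2/3+\epsilon}$ of faithful answers, for any fixed $\epsilon>0$. We know of no earlier polynomial time guarantee with $\alpha>1/2$ for alphabets of polynomial size.

\subsection{Technical overview}

Both algorithms first label a small seed set and then compare each remaining point with it. This scheme is used in \cite{LMT} and in clustering with a faulty oracle \cite{MS,DMT}. A non-adaptive algorithm needs about $\log n/\delta$ queries per point just to make sure that every point lies in a faithful queried pair. However, each correct answer multiplies the odds of the correct label by $e^\lambda$, so about $L/\lambda$ faithful answers identify it. A sequential test stops once it has seen them, and spends more queries only on the few unlucky points.

\paragraph{Our approach.}
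The main difficulty is to label the seed efficiently when $\delta\ll n^{-1/2}$. Call a connected subgraph consistent if some labeling agrees with all of its answers. Such a labeling divides the vertices into $p$ classes according to their error. If $c$ edges join different classes, the labelings with these classes are together at most $k^{p-1}(k\delta)^{-c}$ times as likely to fit as the true labeling. When $\rho<2$, this ratio is small if $c$ is noticeably larger than $\rho(p-1)$. We therefore want a pattern in which the partitions cut more than $\rho$ edges per class. The pattern must also have faithful copies, so none of its parts can have more than $\log n/\log(1/\delta)$ edges per vertex. A cycle with evenly spaced spokes meets both requirements as soon as $n\gg\delta^{-\rho-\eta}$.

The lower bound shows that low-degree estimators cannot avoid this conflict. In the Fourier basis, the terms that carry information about $g_1-g_2$ are flows from point $1$ to point $2$. There are too few flows with sparse support to overcome the noise, and a dense support is unlikely to be faithful. We combine these two reasons in one dual certificate.

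\subsection{Further related work}

The noise in Definition~\ref{def model} is known as the truth-or-Haar model \cite{PWBM}. Low-degree lower bounds for detection were proved in \cite{Kunisky} for fixed groups, and in \cite{KBK} for a Gaussian analogue with a fixed number of frequencies. Consistency around cycles is a standard way to find correct measurements \cite{Singer,LS}. A cycle of length $\ell$ has $\ell/(\ell-1)$ edges per free label, so single cycles match $\rho$ only at a discrete set of values.

Our results are closest in spirit to work on the stochastic block model with more than $\sqrt n$ communities, where efficient algorithms pass the Kesten--Stigum threshold \cite{CMSW,CGV}. In particular, Carpentier, Giraud and Verzelen \cite{CGV} count blown-up cycles attached to two root vertices, and our pattern is a simple member of that kind of family. Spreading edges evenly to prescribe the density of a graph goes back to the study of strongly balanced graphs \cite{RV}. A condition on all cuts is used in \cite{DMT} to certify that a set of points lies in one cluster. The dual certificate method for low-degree estimation is due to Sohn and Wein \cite{SohnWein}, building on \cite{SchrammWein}. Our contribution there is the certificate for this model. The stopping rule we use is a version of Wald's sequential test \cite{Wald}.

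\section{Preliminaries and Notation}

A labeling $x$ \emph{satisfies} the pair $\{u,v\}$ if $x_u-x_v=\oracle(u,v)$. A labeling of $S\subseteq V$ is \emph{correct} if $x-g$ is constant on $S$. We will use the inequalities
\begin{equation}\label{eq basic}
I\le\delta\lambda\le(1+\lambda)I,\qquad \lambda\le L,\qquad 1/I\le2\delta^{-\rho}.
\end{equation}
The first chain follows from $\delta/a\le\lambda\le\delta/b$ and $a=b+\delta$. The second inequality follows from $a/b\le1+k$. The third follows from $1/I\le1/\delta+1/(k\delta^2)$ and \eqref{eq rho}.

The following procedure extends a labeling of a seed set to one more point.

\begin{algorithm}[H]
\caption{\textsc{LeadTest}$(v,S,x)$ (Label $v$ using a labeling $x$ of $S$)}
\begin{algorithmic}
\For{$u\in S$, in increasing order}
\State Query $(v,u)$ and cast one vote for $\oracle(v,u)+x_u$
\If{some $z\in\Z_k$ leads every other element by at least $3L/\lambda$ votes} \Return $z$
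\EndIf
\EndFor
\State \Return $0$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm extend}
Fix $S\subseteq V$ with $|S|=s$. Let $x$ be a labeling of $S$, which may depend on the answers, that is correct with probability at least $1-1/n^2$. Extend $x$ by running \textsc{LeadTest}$(v,S,x)$ for every $v\notin S$. The resulting labeling of $V$ is correct with probability at least $1-2/n^2$, and the extension makes $O(Q^*)$ queries in expectation.
\end{lemma}

The proof is in Appendix~\ref{app extend}. By this lemma, it only remains to label $s$ points.

\section{Information theoretical bounds}\label{sec information}

With unlimited computation, the seed can be labeled by maximum likelihood.

\begin{algorithm}[H]
\caption{\textsc{Align}$(V)$ (Recover $g$ with the optimal number of queries)}
\begin{algorithmic}
\State Let $S=[s]$ and query every pair in $S$
\State Find a labeling $x$ of $S$ that satisfies the most pairs
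\For{$v\in V\setminus S$} $x_v\gets\textsc{LeadTest}(v,S,x)$
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm seed}
With probability at least $1-1/n^2$, every labeling of $S$ that satisfies the most pairs is correct.
\end{lemma}

Lemma~\ref{lm seed} follows from a union bound of the kind used in \cite{CSG}. Together with Lemma~\ref{lm extend}, it gives Theorem~\ref{th upper}.

For Theorem~\ref{th lower}, we compare $g$ with the $n(k-1)$ labelings that differ from it at one point. To rule all of them out, an algorithm must collect $\Omega(L)$ units of relative entropy against a typical one. A query contributes $\delta\lambda$ units, and only against changes at its two endpoints. The full proofs are in Appendix~\ref{app information}.

\section{Computationally efficient algorithm}\label{sec efficient}

Fix $\eta\in(0,1]$ and set
\[
w=\left\lceil\frac{192}{\eta^2}\right\rceil,\qquad \delta_0=\frac{1}{100(w+2)^{w+2}},\qquad m=\left\lceil\frac{200w^2}{\delta_0\,\delta^{\rho+\eta}}\right\rceil,\qquad J=\lceil12\log n\rceil.
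\]
The algorithm estimates each difference inside the seed $J$ times, using disjoint pools of $m$ auxiliary points.

\begin{algorithm}[H]
\caption{\textsc{FastAlign}$(V)$ (Recover $g$ in polynomial time)}
\begin{algorithmic}
\State Let $S=[s]$, and fix disjoint sets $P_1,\dots,P_J\subseteq V\setminus S$ of size $m$
\State $x_1\gets0$
\For{$v\in S\setminus\{1\}$}
\State Let $x_v$ be a most frequent value of $\textsc{Compare}(1,v,P_j)$ over $j\in[J]$
\EndFor
\For{$v\in V\setminus S$} $x_v\gets\textsc{LeadTest}(v,S,x)$
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

Section~\ref{sec patterns} describes the graphs that \textsc{Compare} counts, and Section~\ref{sec compare} gives the procedure and its guarantee. The proofs are in Appendix~\ref{app efficient}.

\subsection{Patterns}\label{sec patterns}

\begin{definition}
A \emph{pattern} is a connected graph with two \emph{roots} and $w$ \emph{inner} vertices. It is \emph{$r$-light} if, for every set $U$ of inner vertices, the subgraph induced by $U$ and the roots has at most $r|U|$ edges. Given distinct points $u,v$ and a pool $P\subseteq V\setminus\{u,v\}$, a \emph{copy} of the pattern is an injective map that sends the first root to $u$, the second root to $v$, and the inner vertices into $P$.
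\end{definition}

We use two patterns. The \emph{path} has the roots as its endpoints and has $w+1$ edges. It is $(1+1/w)$-light, because a proper subset $U$ of the inner vertices induces at most $|U|$ edges together with the roots.

The \emph{wheel} depends on an even integer $h$ with $2\le h\le w$. Its inner vertices $1,\dots,w$ form a cycle. Vertex $i$ carries a spoke if $\lfloor ih/w\rfloor>\lfloor(i-1)h/w\rfloor$. There are $h$ spokes, and in cyclic order they lead alternately to the first and the second root.

\begin{lemma}\label{lm wheel}
Let $r=1+h/w$. The wheel is $r$-light. If a partition of its vertices into $p$ classes separates the two roots, then at least $\max\{r(p-2),\,h/2\}$ edges join different classes.
\end{lemma}

Lightness ensures that two random copies overlap little.

\begin{lemma}\label{lm overlap}
Let $\sigma$ be the number of common edges of two independent uniformly random copies of an $r$-light pattern, with a pool of size $m$. If $\theta\in(0,1]$ and $m\theta^r\ge200w^2$, then $\E\,\theta^{-\sigma}\le1.01$.
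\end{lemma}

We now choose the pattern $H$. If $\rho\ge2-\eta/2$ or $\delta\ge\delta_0$, then $H$ is the path. Otherwise $H$ is a wheel with
\begin{equation}\label{eq r}
\rho+\eta/4\le r=1+h/w\le\rho+\eta/2.
\end{equation}
The admissible values of $h$ form an interval of length $\eta w/4\ge2$ inside $[\eta w/4,w]$, so an even $h$ exists.

\subsection{Comparing two points}\label{sec compare}

A copy of $H$ is \emph{consistent} if some labeling $x$ of its vertices satisfies all of its edges. As $H$ is connected, this labeling is unique up to a shift, and it can be found along a spanning tree.

\begin{algorithm}[H]
\caption{\textsc{Compare}$(u,v,P)$ (Estimate $g_v-g_u$ using the pool $P$)}
\begin{algorithmic}
\State Query every pair in $P\cup\{u,v\}$ other than $\{u,v\}$, reusing known answers
\For{each consistent copy of $H$, with satisfying labeling $x$}
\State Cast one vote for $x_v-x_u$
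\EndFor
\State \Return an element of $\Z_k$ with the most votes
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm compare}
If $|P|=m$, then \textsc{Compare}$(u,v,P)$ returns $g_v-g_u$ with probability at least $7/8$.
\end{lemma}

The two patterns succeed for different reasons. Every copy of the path votes, and the wrong votes are spread evenly over $\Z_k$. Few copies of the wheel vote, but most of those that do are right. Theorem~\ref{th efficient} follows from Lemmas~\ref{lm extend} and~\ref{lm compare}, because different pools give independent estimates.

\section{A lower bound for low-degree estimators}\label{sec lowdegree}

Let $\omega=\exp(2\pi\mathrm i/k)$. For a pair $e=\{u,v\}$ with $u<v$, write $Y_e=\oracle(u,v)$ and $Z_e=Z_{uv}$. For a vector $\phi$ with one entry $\phi_e\in\Z_k$ per pair, let $|\phi|$ be the size of its support, and define
\[
\chi_\phi(Y)=\omega^{\sum_e\phi_eY_e},\qquad (\partial\phi)_v=\sum_{u>v}\phi_{\{u,v\}}-\sum_{u<v}\phi_{\{u,v\}}.
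\]
Let $\one_v\in\Z_k^n$ be the indicator vector of $v$. For $z\in\Z_k\setminus\{0\}$, we call $\phi$ a \emph{$z$-flow} if $\partial\phi=z(\one_1-\one_2)$.

The functions $\chi_\phi$ with $|\phi|\le D$ span the functions of coordinate degree at most $D$. Among them, only the flows correlate with a function of $g_1-g_2$. Theorem~\ref{th lowdegree} is therefore a consequence of the Cauchy--Schwarz inequality and the following certificate.

\begin{lemma}\label{lm certificate}
Let $q=n^{1/\rho}\delta$ and $D\ge1$, and assume $400D^4q\le1$. For every $z\ne0$ there is a complex random variable $W$ such that $\E|W|^2\le400D^4q$ and
\[
\E[W\chi_\phi(Z)]=\E[\chi_\phi(Z)]\qquad\text{for every $z$-flow $\phi$ with }|\phi|\le D.
\]
\end{lemma}

We build $W$ from products of two kinds of factors. The first kind tests the value of $\phi$ on a pair. It has squared norm about $\delta^2$, but we must pay for every possible value. The second kind only tests whether the pair is in the support, and has squared norm about $\delta$. We use the first kind for sparse flows and the second kind to detect dense parts of the support. The two costs balance at density $\rho$. The details, and the proof of Corollary~\ref{cor phase}, are in Appendix~\ref{app lowdegree}.

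\appendix

\section{Proof of Lemma~\ref{lm extend}}\label{app extend}

First suppose that $x=g$ on $S$, and fix $v\notin S$. After subtracting $g_v$, the votes are independent. Each equals $0$ with probability $a$ and equals any given $z\ne0$ with probability $b$. For the analysis, extend them to an infinite independent sequence, and let $N_t(z)$ be the number of votes for $z$ among the first $t$.

For $z\ne0$, the process $\exp(\lambda(N_t(z)-N_t(0)))$ is a nonnegative martingale with mean $1$, because $be^\lambda+ae^{-\lambda}+(1-a-b)=1$. The maximal inequality gives
\begin{equation}\label{eq wrong}
\Pr\big(\exists t:\ N_t(z)-N_t(0)\ge3L/\lambda\big)\le e^{-3L}.
\end{equation}

Let $\tau$ be the first time at which $0$ leads every other element by at least $3L/\lambda$. The test makes at most $\tau$ queries. Let $t\ge6L/(\delta\lambda)$. If $N_t(0)\ge(a-\delta/4)t$ and $N_t(z)\le(b+\delta/4)t$ for all $z\ne0$, then the lead is at least $\delta t/2\ge3L/\lambda$, so $\tau\le t$. The Chernoff bound for the lower tail gives
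\[
\Pr\big(N_t(0)<(a-\delta/4)t\big)\le\exp\left(-\frac{\delta^2t}{32a}\right)=e^{-It/32}.
\]
For the upper tail, let $y=\delta/(4b)$ and use $(1+y)\log(1+y)-y\ge\frac y2\log(1+y)$. The Chernoff bound gives
\[
\Pr\big(N_t(z)>(b+\delta/4)t\big)\le\exp\left(-\frac{\delta t}{8}\log\Big(1+\frac{\delta}{4b}\Big)\right)\le e^{-\delta\lambda t/32}.
\]
The last step uses the concavity of the logarithm and $\lambda=\log(1+\delta/b)$. Hence
\begin{equation}\label{eq time}
\Pr(\tau>t)\le e^{-It/32}+ke^{-\delta\lambda t/32}.
\end{equation}

By \eqref{eq basic}, we have $s\ge100L/I\ge100L/(\delta\lambda)$, so $\Pr(\tau>s)\le(1+k)e^{-3L}$. The test returns $g_v$ unless $\tau>s$ or the event in \eqref{eq wrong} occurs for some $z\ne0$. Summing over $v$, all tests are right except with probability $2nke^{-3L}\le1/n^2$.

Next let $t_0=\lceil32L/(\delta\lambda)\rceil$. For $t\ge t_0$, \eqref{eq time} and \eqref{eq basic} give $\Pr(\tau>t)\le2e^{-I(t-t_0)/32}$. Therefore
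\[
\E\tau\le t_0+2+\frac{64}{I}=O\left(\frac{L}{\delta\lambda}\right),
\]
where we used $1/I\le(1+\lambda)/(\delta\lambda)\le2L/(\delta\lambda)$ and $L/(\delta\lambda)\ge1$. The tests thus make $O(Q^*)$ queries in expectation.

Now let $x$ be as in the lemma. Whenever $x$ is correct, the tests make the same queries as above, and all votes are shifted by the same constant. The event that $x$ is not correct adds at most $1/n^2$ to the failure probability. It adds at most $n^2\cdot n^{-2}$ to the expected number of queries. \qed

\section{Proofs for Section~\ref{sec information}}\label{app information}

\subsection{Proof of Lemma~\ref{lm seed}}

Fix a labeling $x$ of $S$ that is not correct, and partition $S$ into the level sets of $x-g$. Let $s-j$ be the size of the largest class, so $j\ge1$. Every point has at least $j$ points outside its class. Hence the number $c$ of pairs that join different classes is at least $js/2$.

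A pair inside a class is satisfied by both $x$ and $g$ or by neither. A pair between classes is satisfied only by $x$ with probability $b$, only by $g$ with probability $a$, and otherwise by neither. Let $\Delta$ be the number of pairs satisfied by $x$ minus the number satisfied by $g$. Then
\[
\Pr(\Delta\ge0)\le\E\,e^{\lambda\Delta/2}=\big(1-(\sqrt a-\sqrt b)^2\big)^c\le e^{-cI/4}\le e^{-12jL},
\]
because $(\sqrt a-\sqrt b)^2=\delta^2/(\sqrt a+\sqrt b)^2\ge I/4$. Up to a shift, at most $(sk)^j\le e^{jL}$ labelings have a given value of $j$. The failure probability is at most $\sum_{j\ge1}e^{-11jL}\le1/n^2$. \qed

\subsection{Proof of Theorem~\ref{th upper}}

The first statement follows from Lemmas~\ref{lm extend} and~\ref{lm seed}. By \eqref{eq basic},
\begin{equation}\label{eq s}
s\le\frac{101L}{I}\le\frac{101(1+\lambda)Q^*}{n}.
\end{equation}
So $s^2\le101Q^*$ when $n\ge(1+\lambda)s$. \qed

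\subsection{Proof of Theorem~\ref{th lower}}

\paragraph{Adaptive algorithms.}
Let $Q$ be the query complexity. We may assume that no pair is queried twice. Draw $g\in\Z_k^n$, $v\in V$ and $z\in\Z_k\setminus\{0\}$ independently and uniformly, and let $g'=g+z\one_v$. Consider the joint law of $(g,v,z)$, the algorithm's random choices, and its transcript. Call this law $\mathbb P$ when the oracle uses $g$, and $\mathbb P'$ when it uses $g'$.

A query that avoids $v$ has the same answer distribution in both cases. For a query that contains $v$, the relative entropy between the two answer distributions is $a\log\frac ab+b\log\frac ba=\delta\lambda$. Under $\mathbb P$ the transcript is independent of $v$, so the expected number of queries that contain $v$ is at most $2Q/n$. The chain rule gives
\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le2\delta\lambda Q/n.
\]

Let $A$ be the event that the output equals $g$ up to a shift. Then $\mathbb P(A)\ge2/3$. Under $\mathbb P'$, the pair $(v,z)$ is independent of $g'$ and the output taken together. Since $n\ge3$, no two of the $n(k-1)$ labelings $g'-z\one_v$ differ by a shift. Hence $\mathbb P'(A)\le1/(n(k-1))\le2/(nk)$. By the data processing inequality,
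\[
\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\ge\mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2\ge\frac23L-\frac53\log2\ge\frac L3,
\]
where the last step uses $nk\ge32$. Therefore $Q\ge Q^*/6$.

\paragraph{Non-adaptive algorithms.}
Suppose that $Q<n\log n/(64\delta)$, and let $g$ be uniform. With probability at least $3/4$, the algorithm selects at most $n\log n/(16\delta)$ pairs. Fix random choices for which this happens.

Let $U$ be the set of points that lie in at most $d=\log n/(4\delta)$ selected pairs, so $|U|\ge n/2$. Call $v\in U$ isolated if none of its selected pairs is faithful. This has probability $p_v\ge(1-\delta)^d\ge n^{-1/2}$. Thus the number $X$ of isolated points satisfies $\E X\ge\sqrt n/2$. The events that $u$ and $v$ are isolated are independent unless $\{u,v\}$ is selected. In that case their covariance is $p_up_v\delta/(1-\delta)\le2\delta p_v$. Hence $\Var X\le(1+2\delta d)\E X$, and Chebyshev's inequality gives $X\ge\sqrt n/4$ with probability $1-O(\log n/\sqrt n)$.

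Given the set of faithful pairs and the answers, the labels of the isolated points are independent and uniform. The algorithm guesses them up to a common shift with probability at most $k^{1-X}$. Its overall success probability is therefore at most $1/4+o(1)$, uniformly in $k$ and $\delta$. This is less than $2/3$ for large $n$. \qed

\subsection{Proof of Corollary~\ref{cor gap}}

The adaptive statement is Theorems~\ref{th upper} and~\ref{th lower}. We can make \textsc{Align} non-adaptive by querying in advance all pairs that meet $S$. By \eqref{eq s}, this costs at most $ns=O((1+\lambda)Q^*)$ queries. Conversely, $k\le\poly(n)$ implies $n\log n/\delta=\Omega(\lambda Q^*)$, so the two bounds of Theorem~\ref{th lower} give $\Omega((1+\lambda)Q^*)$. Finally, $1+\lambda=\Theta(\log(2+k\delta))$. \qed

\section{Proofs for Section~\ref{sec efficient}}\label{app efficient}

\subsection{Proof of Lemma~\ref{lm wheel}}

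An arc of $j<w$ consecutive inner vertices contains $j-1$ cycle edges. The number of its spokes is $\lfloor(i+j)h/w\rfloor-\lfloor ih/w\rfloor$ for some $i$, which is at most $jh/w+1$. So the arc accounts for at most $rj$ edges. A proper subset of the inner vertices is a disjoint union of maximal arcs, with no edges between them. The full set accounts for $w+h=rw$ edges. Thus the wheel is $r$-light.

Now consider a partition into $p$ classes that separates the roots. A class of $j$ vertices that contains no root has at most $r(j-1)$ edges. Indeed, it either induces a forest or is the whole cycle, and $w\le r(w-1)$ because $h\ge2$. If the two root classes contain $j_0$ inner vertices in total, they contain at most $rj_0$ edges by lightness. Summing over the classes, at most $r(w-(p-2))$ edges lie inside classes. So at least $r(p-2)$ edges join different classes.

Finally, pair the first spoke with the second, the third with the fourth, and so on. Each pair, with the arc between its spokes, is a path from one root to the other. These $h/2$ paths are edge-disjoint, and each contains an edge that joins different classes. \qed

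\subsection{Proof of Lemma~\ref{lm overlap}}

Let $A,A'\subseteq P$ be the images of the inner vertices under the two copies. Every common edge has both ends in $(A\cap A')\cup\{u,v\}$, so $\sigma\le r|A\cap A'|$. For a fixed $U\subseteq P$ we have $\Pr(U\subseteq A')\le(w/m)^{|U|}$. Conditionally on $A$,
\[
\E\,\theta^{-\sigma}\le\E\sum_{U\subseteq A\cap A'}\theta^{-r|U|}\le\left(1+\frac{w}{m\theta^r}\right)^w\le e^{1/200}\le1.01.
\]
\qed

\subsection{Proof of Lemma~\ref{lm compare}}

\paragraph{The path.}
We first check that $m\delta^{2+2/w}\ge200w^2$. Note that $2/w\le\eta/2$. If $\rho\ge2-\eta/2$, the claim follows from $\rho+\eta\ge2+2/w$. If $\delta\ge\delta_0$, it follows from $m\ge200w^2\delta^{-1-\rho-\eta}$ and $\rho\ge1$. So Lemma~\ref{lm overlap} applies with $\theta=\delta^2$ and $r=1+1/w$.

Let $\ell=w+1$. Every copy $\gamma$ is consistent. It votes for $g_v-g_u+Z_\gamma$, where $Z_\gamma$ is the sum of the noise along $\gamma$ from $v$ to $u$. Let $\pi(z)$ be the fraction of copies with $Z_\gamma=z$. The variable $Z_\gamma$ is zero if all $\ell$ edges are faithful and is uniform otherwise. Hence $\E\pi(0)-\E\pi(z)=\delta^\ell$ for every $z\ne0$.

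Let $\omega=\exp(2\pi\mathrm i/k)$ and $\hat\pi(j)=\sum_z\pi(z)\omega^{jz}$, and fix $j\ne0$. Every pair $e$ has $\E\,\omega^{\pm jZ_e}=\delta$, so $\E\hat\pi(j)=\delta^\ell$. If two copies $\gamma,\gamma'$ have $\sigma$ common edges, then $2\ell-2\sigma$ edges belong to exactly one of them. By independence,
\[
\big|\E\,\omega^{j(Z_\gamma-Z_{\gamma'})}\big|\le\delta^{2\ell-2\sigma}.
\]
Averaging over $\gamma,\gamma'$ and applying Lemma~\ref{lm overlap} gives $\E|\hat\pi(j)-\delta^\ell|^2\le0.01\,\delta^{2\ell}$. Since $\hat\pi(0)=1$, Parseval's identity yields
\[
\E\sum_z\big(\pi(z)-\E\pi(z)\big)^2\le0.01\,\delta^{2\ell}.
\]
If $\pi(z)\ge\pi(0)$ for some $z\ne0$, then the terms for $z$ and $0$ add up to at least $\delta^{2\ell}/2$. By Markov's inequality, this has probability at most $0.02$.

\paragraph{The wheel.}
Here $\rho<2$ and $\delta<\delta_0$. So $k=(k\delta)^\rho$ and $k\delta>1/\delta>1/\delta_0$. Let $N$ be the number of copies, and recall that each has $rw$ edges.

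Let $X$ count the copies whose edges all have zero noise. These copies vote for $g_v-g_u$, and $\E X=Na^{rw}$. By \eqref{eq r} and $a\ge\delta$, Lemma~\ref{lm overlap} applies with $\theta=a$. It gives $\E X^2=(\E X)^2\,\E a^{-\sigma}\le1.01(\E X)^2$. By Chebyshev's inequality, $\Pr(X\le\E X/2)\le0.04$.

Let $X'$ count the wrong votes. If a copy casts a wrong vote, there is a labeling $y=x-g$ of its vertices such that $y_u=0$, $y_v\ne0$, and $Z_{ij}=y_i-y_j$ on every edge $ij$. The level sets of $y$ form a partition that separates the roots. Fix such a partition, with $p$ classes and $c$ edges between classes. At most $k^{p-1}$ labelings $y$ induce it, and each fits the noise with probability $a^{rw-c}b^c$. Since $a/b\ge k\delta$, the total probability for this partition is at most
\[
a^{rw}\,k^{p-1}(k\delta)^{-c}=a^{rw}(k\delta)^{\rho(p-1)-c}.
\]
By Lemma~\ref{lm wheel}, we have $p-1\le c/r+1$ and $c\ge h/2\ge\eta w/8$. Using $r-\rho\ge\eta/4$ and $r\le2$, we obtain
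\[
\rho(p-1)-c\le\rho-c\,\frac{r-\rho}{r}\le2-\frac{\eta^2w}{64}\le-1.
\]
There are at most $(w+2)^{w+2}$ partitions, so $\E X'\le(w+2)^{w+2}\delta_0\,\E X=0.01\,\E X$. By Markov's inequality, $\Pr(X'\ge\E X/2)\le0.02$. Hence $X>X'$ with probability at least $0.94$, and in that case $g_v-g_u$ has a strict majority of the votes. \qed

\subsection{Proof of Theorem~\ref{th efficient}}

By \eqref{eq basic}, $s=O(\delta^{-\rho}L)$. So $s+Jm\le C_\eta\delta^{-\rho-\eta}L\le n$ for a suitable $C_\eta$, and the seed and the pools exist.

Fix $v\in S\setminus\{1\}$. The $J$ calls $\textsc{Compare}(1,v,P_j)$ read disjoint sets of pairs, so they are independent. By Lemma~\ref{lm compare} and Hoeffding's inequality, more than half of them return $g_v-g_1$, except with probability $\exp(-2(3/8)^2J)\le n^{-3}$. Thus the labeling of $S$ is correct with probability at least $1-1/n^2$, and Lemma~\ref{lm extend} applies.

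Labeling $S$ takes at most $J(m^2+ms)$ queries. This is at most $C_\eta\delta^{-2\rho-2\eta}L^2$ after enlarging $C_\eta$. Each of the at most $sJ$ calls to \textsc{Compare} examines at most $n^w$ copies. Both \textsc{Compare} and \textsc{LeadTest} only need to store the elements that receive a vote. The running time is therefore $n^{O(w)}\poly(\log k)$. \qed

\section{Proofs for Section~\ref{sec lowdegree}}\label{app lowdegree}

\subsection{Proof of Theorem~\ref{th lowdegree}}

The case $D=0$ is trivial. Let $D\ge1$ and $\epsilon=400D^4n^{1/\rho}\delta$. If $\epsilon>1$, the theorem follows from the Cauchy--Schwarz inequality, so assume $\epsilon\le1$.

Write $f=\sum_{|\phi|\le D}c_\phi\chi_\phi$. For $d\in\Z_k^n$, let $f_d$ be the part of this sum with $\partial\phi=d$. Since $\chi_\phi(Y)=\omega^{\langle\partial\phi,g\rangle}\chi_\phi(Z)$, we have
\[
f(Y)=\sum_d\omega^{\langle d,g\rangle}f_d(Z).
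\]
Let $d(z)=z(\one_1-\one_2)$. As $g$ is uniform and independent of $Z$,
\[
\E f(Y)^2=\sum_d\E|f_d(Z)|^2,\qquad \E\big[f(Y)\,\omega^{-z(g_1-g_2)}\big]=\E f_{d(z)}(Z).
\]
For $z\ne0$, Lemma~\ref{lm certificate} gives
\[
|\E f_{d(z)}(Z)|^2=|\E[Wf_{d(z)}(Z)]|^2\le\epsilon\,\E|f_{d(z)}(Z)|^2.
\]
Write $\Phi(y)=\sum_{z\ne0}\Phi_z\omega^{-zy}$, so that $\sum_z|\Phi_z|^2=\E\Phi(g_1-g_2)^2$. Then
\[
\big(\E[f(Y)\Phi(g_1-g_2)]\big)^2=\Big|\sum_{z\ne0}\Phi_z\,\E f_{d(z)}(Z)\Big|^2\le\E\Phi(g_1-g_2)^2\cdot\epsilon\,\E f(Y)^2.
\]
\qed

\subsection{Proof of Lemma~\ref{lm certificate}}

\paragraph{An orthogonal family.}
Let $B_e$ be the indicator that the pair $e$ is faithful. For $j\in\Z_k\setminus\{0\}$, define
\[
\xi_e=\frac{B_e-\delta}{1-\delta},\qquad \zeta_{e,j}=\frac{\delta}{1-\delta}(1-B_e)\,\omega^{-jZ_e}.
\]
Given $B_e=0$, the variable $Z_e$ is uniform. It follows that $1$, $\xi_e$ and the $\zeta_{e,j}$ are pairwise orthogonal. Their squared norms satisfy $\E\xi_e^2=\frac{\delta}{1-\delta}\le2\delta$ and $\E|\zeta_{e,j}|^2=\frac{\delta^2}{1-\delta}\le2\delta^2$. For every $i\in\Z_k$,
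\[
\E[\xi_e\,\omega^{iZ_e}]=\delta\,\one[i\ne0],\qquad \E[\zeta_{e,j}\,\omega^{iZ_e}]=\delta\,\one[i=j].
\]
Moreover $\E\,\omega^{iZ_e}=\delta$ for $i\ne0$, so $\E\chi_\phi(Z)=\delta^{|\phi|}$.

Write $\psi\preceq\phi$ if $\phi$ agrees with $\psi$ on $\supp\psi$. For a vector $\psi$ and a set of pairs $R$ disjoint from $\supp\psi$, let
\[
M_{\psi,R}=\prod_{e\in\supp\psi}\zeta_{e,\psi_e}\prod_{e\in R}\xi_e.
\]
By independence across pairs, these variables are pairwise orthogonal, and
\begin{align}
\E|M_{\psi,R}|^2&\le(2\delta^2)^{|\psi|}(2\delta)^{|R|},\label{eq norm}\\
\E[M_{\psi,R}\,\chi_\phi(Z)]&=\delta^{|\phi|}\,\one[\psi\preceq\phi]\,\one[R\subseteq\supp\phi].\label{eq pairing}
\end{align}

\paragraph{Detecting dense supports.}
For a set of pairs $T$, let $\nu(T)$ be the number of points other than point $1$ that $T$ touches. Let $\ex(T)=|T|-\rho\,\nu(T)$. Since $\nu$ is submodular,
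\begin{equation}\label{eq super}
\ex(T\cup T')+\ex(T\cap T')\ge\ex(T)+\ex(T').
\end{equation}
Call $T$ \emph{sparse} if $\ex(T')\le0$ for all $T'\subseteq T$. Define
\[
\mu(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\one[T'\text{ is sparse}].
\]
Then $\mu(\emptyset)=1$ and $|\mu(T)|\le2^{|T|}$. By M\"obius inversion, for every set of pairs $F$,
\begin{equation}\label{eq mobius}
\sum_{T\subseteq F}\mu(T)=\one[F\text{ is sparse}].
\end{equation}

\begin{claim}\label{cl dense}
If $\mu(T)\ne0$ and $F$ is sparse, then $|T\setminus F|\ge\rho\,\big(\nu(T\cup F)-\nu(F)\big)$.
\end{claim}

\begin{proof}
Call a minimal non-sparse set an obstruction. An obstruction $O$ has $\ex(O)>0$, and each of its proper subsets $O'$ has $\ex(O')\le0$. Suppose that some $e\in T$ lies in no obstruction contained in $T$. Then adding $e$ to a subset of $T$ never changes whether it is sparse, and the terms of $\mu(T)$ cancel in pairs. Hence $T$ is a union of obstructions, possibly empty.

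For any set $T'$ and any obstruction $O$, \eqref{eq super} gives
\[
\ex(T'\cup O)\ge\ex(T')+\ex(O)-\ex(T'\cap O)\ge\ex(T').
\]
Starting from the empty set and adding the obstructions one at a time, we get $\ex(T)\ge0$. Since $F$ is sparse, $\ex(T\cap F)\le0$. By \eqref{eq super} again, $\ex(T\cup F)\ge\ex(F)$, which is the claim.
\end{proof}

\paragraph{Detecting sparse flows.}
The entries of $\partial\phi$ sum to zero over each connected component of $\supp\phi$. So, for a $z$-flow, the points $1$ and $2$ lie in the same component of the support. Let $\mathcal F$ be the set of $z$-flows $\psi$ with $|\psi|\le D$ whose support is connected and sparse. Define $\kappa$ on $\mathcal F$ recursively by
\[
\kappa(\phi)=1-\sum_{\psi\in\mathcal F,\ \psi\preceq\phi,\ \psi\ne\phi}\kappa(\psi).
\]

\begin{claim}\label{cl sparse}
Every $\psi\in\mathcal F$ has $|\kappa(\psi)|\le D^{|\psi|}$. If $\phi$ is a $z$-flow with sparse support and $|\phi|\le D$, then $\sum_{\psi\in\mathcal F,\,\psi\preceq\phi}\kappa(\psi)=1$.
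\end{claim}

\begin{proof}
We show by induction on $\ell=|\phi|$ that $|\kappa(\phi)|\le\ell^\ell$. A vector $\psi\preceq\phi$ is determined by its support, so
\[
|\kappa(\phi)|\le1+\sum_{j=1}^{\ell-1}\binom\ell j(\ell-1)^j\le\ell^\ell.
\]
For the second statement, let $\phi^\circ$ be the restriction of $\phi$ to the component of its support that contains $1$ and $2$. Then $\phi^\circ\in\mathcal F$. A flow $\psi\in\mathcal F$ is connected and touches point $1$, so $\psi\preceq\phi$ if and only if $\psi\preceq\phi^\circ$. The sum equals $1$ by the definition of $\kappa(\phi^\circ)$.
\end{proof}

\paragraph{The certificate.}
Let $W=W_0+W_1$, where
\[
W_0=-\sum_{1\le|T|\le D}\mu(T)\,M_{0,T},\qquad
W_1=\sum_{\psi\in\mathcal F}\ \sum_{T:\,|T\cup\supp\psi|\le D}\kappa(\psi)\,\mu(T)\,M_{\psi,\,T\setminus\supp\psi}.
\]
Let $\phi$ be a $z$-flow with $|\phi|\le D$. By \eqref{eq pairing}, \eqref{eq mobius} and Claim~\ref{cl sparse},
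\begin{align*}
\E[W_0\chi_\phi(Z)]&=\delta^{|\phi|}\big(1-\one[\supp\phi\text{ is sparse}]\big),\\
\E[W_1\chi_\phi(Z)]&=\delta^{|\phi|}\sum_{\psi\in\mathcal F,\ \psi\preceq\phi}\kappa(\psi)\sum_{T\subseteq\supp\phi}\mu(T)=\delta^{|\phi|}\,\one[\supp\phi\text{ is sparse}].
\end{align*}
The sum is $\delta^{|\phi|}=\E\chi_\phi(Z)$, as required.

\paragraph{The norm of the certificate.}
Expand $W$ in the orthogonal family $M_{\psi,R}$, where $\psi\in\mathcal F\cup\{0\}$. Write $F=\supp\psi$, $\ell=|F|$ and $t=|R|$. There are $2^\ell$ sets $T$ with $T\setminus F=R$, so the coefficient of $M_{\psi,R}$ has absolute value at most $D^\ell\,2^\ell\,2^{\ell+t}$. By \eqref{eq norm}, this term contributes at most
\[
(32D^2\delta^2)^\ell\,(8\delta)^t
\]
to $\E|W|^2$. The coefficient of $M_{0,\emptyset}$ is zero.

Fix $\psi$ and $t$, and consider the sets $R$ with a nonzero coefficient. By Claim~\ref{cl dense}, such a set touches at most $t/\rho$ points that are neither point $1$ nor touched by $F$. There are at most $n^{t/\rho}$ ways to choose this set of new points. Together with point $1$ and the points of $F$, it makes at most $2D+1$ points, which span at most $3D^2$ pairs. So there are at most $n^{t/\rho}(3D^2)^t$ such sets $R$, and the sum of $(8\delta)^t$ over them is at most $(24D^2q)^t$. Since $24D^2q\le1/2$, summing over $t$ gives
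\begin{equation}\label{eq W}
\E|W|^2\le48D^2q+2\sum_{\psi\in\mathcal F}(32D^2\delta^2)^{|\psi|}.
\end{equation}

It remains to count the flows $\psi\in\mathcal F$ with $|\psi|=\ell$ and $\nu(\supp\psi)=\nu$. The support is connected and sparse, so $\nu\le\ell\le\rho\nu$. It touches $1$, $2$ and $\nu-1$ further points, so there are at most $n^{\nu-1}(3D^2)^\ell$ possible supports. A $z$-flow on a given support is determined by its values outside a spanning tree, which leaves at most $k^{\ell-\nu}$ choices. We claim that
\begin{equation}\label{eq key}
n^\nu k^{\ell-\nu}\delta^{2\ell}\le(n\delta^\rho)^\nu=q^{\rho\nu}\le q^\ell.
\end{equation}
The logarithm of the left side is affine in $\ell$, so it suffices to check the first inequality at the ends of the interval $[\nu,\rho\nu]$. At $\ell=\nu$ the left side is $(n\delta^2)^\nu$, and we use $\rho\le2$. At $\ell=\rho\nu$ it is $\big(n\delta^\rho\,(k\delta)^\rho/k\big)^\nu$, and we use $(k\delta)^\rho\le k$. The last inequality in \eqref{eq key} holds because $q\le1$ and $\ell\le\rho\nu$.

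For each $\ell$ there are at most $\ell\le2^\ell$ values of $\nu$. As $192D^4q\le1/2$,
\[
\sum_{\psi\in\mathcal F}(32D^2\delta^2)^{|\psi|}\le\frac1n\sum_{\ell\ge1}(192D^4q)^\ell\le\frac{384D^4q}{n}.
\]
Substituting in \eqref{eq W} and using $n\ge16$ gives $\E|W|^2\le96D^4q\le400D^4q$. \qed

\subsection{Proof of Corollary~\ref{cor phase}}

We have $1/I=n^{\max\{\alpha,\,2\alpha-\beta\}+o(1)}$. By \eqref{eq basic}, both $s$ and $Q^*/n$ have the same exponent. It is less than $1$ if $\alpha<\alpha_{\mathrm{stat}}$, and then Theorem~\ref{th upper} applies. It is greater than $1$ if $\alpha>\alpha_{\mathrm{stat}}$, and then Theorem~\ref{th lower} requires more than $\binom n2$ queries, so recovery is impossible.

By \eqref{eq rho}, $\rho$ converges to a limit $\rho_\infty$. This limit is $2$ if $\beta\le2\alpha$, and $\beta/(\beta-\alpha)$ otherwise. The product $\alpha\rho_\infty$ is strictly increasing in $\alpha$ and equals $1$ at $\alpha=\alpha_{\mathrm{comp}}$. If $\alpha<\alpha_{\mathrm{comp}}$, choose $\eta\in(0,1]$ with $\alpha(\rho_\infty+\eta)<1$ and apply Theorem~\ref{th efficient}. If $\alpha>\alpha_{\mathrm{comp}}$, let $c=(\alpha-1/\rho_\infty)/7>0$. Then $n^{1/\rho}\delta=n^{-7c+o(1)}$. For $D\le n^c$, Theorem~\ref{th lowdegree} applied to the centered functions bounds the squared correlation by $n^{-3c+o(1)}$. \qed

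\end{document}
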